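# Sharp total variation bounds for operator splitting based diffusion samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the total variation error of the Strang splitting sampler that Liu, Liu and Gu proposed for the probability flow ordinary differential equation. For Lipschitz scores, their bound has order $d/T^2+\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jac}$ up to a logarithm, where $d$ is the dimension and $T$ is the number of steps. Under a condition at time zero that cannot be omitted, and for $T^2\gtrsim d\log T$, we prove the bound
$$O\Big(\frac{\sqrt d}{T^2}+\varepsilon_{\rm score}+\sqrt d\,\varepsilon_{\rm Jac}\log\big(e+\varepsilon_{\rm Jac}^{-1}\big)\Big).$$
The first two terms are optimal. The third term and the restriction on $T$ are optimal up to their logarithms. Moving one score evaluation relaxes the restriction to $T^2\gtrsim\sqrt d\log T$. The resulting sampler extends to every order $K$, with discretization error $O(\sqrt d/T^K)$. For exact scores, no restriction on $T$ is needed.

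## I. Introduction

Diffusion models produce samples by reversing a process that gradually adds Gaussian noise to data [1], [2]. Each reverse step calls a neural network, so the number of steps governs the cost. Fast samplers therefore often apply a high-order solver to the probability flow ordinary differential equation (PF-ODE) [3].

Much of the convergence theory concerns randomized samplers. For scores with a bounded Lipschitz constant, the total variation (TV) guarantees of [4] and [5] use about $\sqrt d$ steps, and Jiao and Li [6] use about $d^{1/3}$. Gatmiry et al. [7] replace the dimension by a support radius for Gaussian smoothings of compactly supported laws. Without smoothness, the optimal number of queries is $\tilde\Theta(\sqrt d)$ [8], [9]. For a different problem, well-conditioned log-concave sampling with exact gradients, a subpolynomial number of queries suffices [10].

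For deterministic samplers, the known dependence on $d$ is larger. Li et al. obtain TV errors of order $d/T$ for a first-order scheme [11] and $d^{K+2}/T^K$ for a scheme of order $K$ [12], up to logarithms. Huang et al. [13] treat Runge–Kutta methods, and Wei and Huang [14] reach $d^{1+o(1)}$ evaluations. These works do not assume a dimension-free Lipschitz bound on the true score.

The work closest to ours is that of Liu, Liu and Gu [15], who do assume such a bound. For a Strang splitting sampler, their Theorem 2 states
$$\mathrm{TV}\le C\Big(d\,\frac{1+2\sqrt{\log T}}{T^2}+\sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jac}\Big).\tag{1}$$
Their proof uses bounds on the score and tails of the numerical law, a bounded ratio between the numerical and exact densities, and a constant that depends on the modified vector field of the scheme.

In this paper, we use none of these and prove
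$$\mathrm{TV}\le C\Big(\frac{\sqrt d}{T^K}+\varepsilon_{\rm score}+\sqrt d\,\varepsilon_{\rm Jac}\log\big(e+\varepsilon_{\rm Jac}^{-1}\big)\Big)\tag{2}$$
with the same error metrics as in [15].

- For the sampler of [15], (2) holds with $K=2$ when $T^2\gtrsim d\log T$. Each term of (1) loses a factor $\sqrt d$, at the price of one logarithm, and we give matching lower bounds.
- When $T\ll\sqrt d$, that sampler can have TV error close to one although both score errors are exponentially small in $d/T^2$.
- For a family of schemes of every order $K\ge2$, (2) holds when $T^2\gtrsim\sqrt d\log T$. At fixed accuracy, about $d^{1/4}$ deterministic steps thus suffice with learned scores. With exact scores, about $d^{1/(2K)}$ suffice.

These powers of $d$ are smaller than those in [4]–[6], although those randomized samplers need no Jacobian accuracy. We use one hypothesis that is not listed in [15]: either the noise starts slowly or the data are smooth. Theorem 3 shows that second-order convergence fails without it.

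The proof has three ingredients. The first is an $O(\sqrt d)$ bound on the time derivatives of the exact trajectories, which extends the score perturbation lemma of [4] to higher orders. It uses cumulant estimates for smoothed potentials, a tool also used in [16], and a way of bounding tensor contractions due to Mingo and Speicher [17]. The second is an $L^1$ estimate for the weighted divergence, in the spirit of the inequalities of Meyer [18] and Bakry [19]. The third is a change of measure that controls the learned score at the inner stages of a step, whose laws differ from the training laws.

Together, these results identify the error of the Strang sampler and the range of step sizes in which it can be trusted.

## II. Diffusion Probabilistic Models

Let $q(\cdot,t)$ be the density of the solution of
$$\mathrm dx_t=f(t)x_t\,\mathrm dt+g(t)\,\mathrm dW_t,\qquad x_0\sim q(\cdot,0),\quad t\in[0,1].$$
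Its score is $s=\nabla\log q$, and $s_\theta$ is the learned score. The PF-ODE $x'=fx-\frac12g^2s(x,t)$ has the same marginals [2].

It is convenient to remove the linear drift. Set
$$\alpha(t)=e^{\int_0^tf},\qquad a(t)=\frac{g^2(t)}{2\alpha^2(t)},\qquad \tau(t)=\int_0^ta .$$
Then $x_t/\alpha(t)$ has density $p_t=q(\cdot,0)*\mathcal N(0,2\tau(t)I)$, which solves the heat equation in the variable $\tau$. With $J$ denoting the Jacobian, we write
$$S_t=\nabla\log p_t,\quad H_t=JS_t,\quad \hat S_t(y)=\alpha(t)s_\theta(\alpha(t)y,t),\quad r_t=\hat S_t-S_t .$$
In the variable $y=x/\alpha(t)$, the PF-ODE is
$$y'=-a(t)S_t(y).\tag{3}$$
This rescaling does not change TV distances.

## III. Formulation of Samplers

Let $h=1/T$ and $t_n=nh$. We describe the step from $t_n$ to $t_{n-1}$ as a map $\Psi_n$ of the variable $z=\tilde x_n/\alpha(t_n)$.

### A. The second-order scheme

Put $F(t,x)=\frac12g^2(t)s_\theta(x,t)$. The *Strang sampler* of [15] is
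$$\tilde x_n^*=\tfrac{\alpha(t_{n-1/2})}{\alpha(t_n)}\tilde x_n,\quad 
\tilde x_n^{**}=\tilde x_n^*+hF\big(t_{n-1/2},\tilde x_n^*+\tfrac h2F(t_n,\tilde x_n^*)\big),\quad 
\tilde x_{n-1}=\tfrac{\alpha(t_{n-1})}{\alpha(t_{n-1/2})}\tilde x_n^{**}.\tag{4}$$
With $\rho=\alpha(t_{n-1/2})/\alpha(t_n)=1+O(h)$, this reads
$$P_1(\tfrac12)=z+\tfrac h2a(t_n)\rho^{-1}\hat S_{t_n}(\rho z),\qquad 
\Psi_n(z)=P_2(1)=z+ha(t_{n-1/2})\hat S_{t_{n-1/2}}\big(P_1(\tfrac12)\big).\tag{5}$$

### B. Higher-order schemes

Write $t(\zeta)=t_n-\zeta h$, and $t_{kj}=t(j/k)$ for $0\le j<k$. Let $b_{kj}(\zeta)$ be the integral over $[0,\zeta]$ of the $j$-th Lagrange polynomial for the nodes $0,1/k,\dots,(k-1)/k$. The *sweep sampler of order $K$* sets $P_0(0)=z$ and
$$P_k(\zeta)=z+h\sum_{j<k}b_{kj}(\zeta)\,a(t_{kj})\,\hat S_{t_{kj}}\big(P_{k-1}(j/k)\big)\quad(1\le k\le K),\qquad \Psi_n(z)=P_K(1).\tag{6}$$
A step costs $1+K(K-1)/2$ score evaluations. The construction combines Lawson's integrating factor [20] with successive interpolation as in [12], and we claim no novelty for it.

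For $K=2$, (6) is (5) with $\rho$ replaced by $1$. The only change from (4) is that the midpoint is predicted before the linear half step is applied.

## IV. Error Analysis

In this section, we estimate the error of one step together with its Jacobian. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|F\|_m$ for the $L^m$ norm of $|F|$. A *flattening* of a tensor is the matrix obtained by dividing its indices into two nonempty groups. The largest operator norm of a flattening is denoted by $\|\cdot\|_*$.

### A. Setting and assumptions

Fix $K\ge2$, with $K=2$ for the Strang sampler.

**Assumption 1.** We have $f,g^2\in C^K([0,1])$, $q>0$, and $\tau(t)>0$ for $t>0$. The functions $s$ and $Js$ are continuous on $\mathbb R^d\times[0,1]$, each $s_\theta(\cdot,t)$ is $C^1$, and $\|Js\|_{\rm op},\|Js_\theta\|_{\rm op}\le L_1$.

**Assumption 2.** At least one of the following holds on $0<t\le1$:

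(a) $|\tau^{(i)}(t)|\le L_2\,\tau(t)^{1-i/(K+1)}$ for $1\le i\le K+1$;

(b) $\|\nabla^ks(x,t)\|_*\le L_2$ for all $x$ and $2\le k\le2K+1$.

Condition (a) does not involve the data. Any schedule with $g>0$ on $[0,1]$ satisfies it after the time change $t\mapsto t^{K+1}$. For $K=2$ it holds whenever $g\in C^2$ and $g(0)=0$. Indeed, in that case $|a'|\le C\sqrt a$, and integration gives $a^{3/2}\le C\tau$.

Condition (b) allows any schedule. By Lemma 1 below, it holds when a noising process with uniformly Lipschitz scores is stopped early at a fixed positive noise level.

The last assumption is a weakened part of Assumption 2 in [15]. We impose it only for the Strang sampler.

**Assumption 3.** For every $t$, $\mathbb E|x_t|^2\le M^2d$ and $\mathbb P(|x_t|>M\sqrt{d\log T})\le T^{-4}$.

These assumptions are in force in Sections IV and V. The constants $c,C,C_0$ depend only on $K,L_1,L_2,M,f,g$, and never on $d$ or $T$. We take $T$ larger than such a constant.

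Set $L=\max\{1,L_1\max\alpha^2\}$. A positive density $p$ is called *regular* if $\log p\in C^2$ and $\|\nabla^2\log p\|_{\rm op}\le L$. Every $p_t$ is regular.

**Lemma 1.** Let $p$ be regular with score $S$, and let $0<\tau\le1/(4L)$. Let $X\sim p$ and $X^\tau=X+\sqrt2W_\tau$, with $W$ an independent Brownian motion. Denote by $S^\tau$ the score of $X^\tau$ and by $\mu_y$ the law of $X$ given $X^\tau=y$. Then $\mathrm{Var}_{\mu_y}F\le4\tau\,\mu_y(|\nabla F|^2)$ for $C^1$ functions $F$. If $|\phi|\le1$ and $\phi^\tau(y)=\mu_y(\phi)$, then for all $k\ge1$,
$$|\nabla^k\phi^\tau|\le k!\,\tau^{-k/2},\qquad\|\nabla^kS^\tau\|_*\le C_kL\,\tau^{(1-k)/2}.$$

*Proof.* The negative log-density of $\mu_y$ has Hessian at least $(\frac1{2\tau}-L)I\succeq\frac1{4\tau}I$. The Brascamp–Lieb inequality [21] gives the variance bound.

Consider any law $\nu$ with finite exponential moments and $\mathrm{Var}_\nu F\le\gamma^2\nu(|\nabla F|^2)$. Put
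$$\psi(\xi)=\log\nu(e^{\xi\cdot x}),\qquad E_\xi(x)=e^{\xi\cdot x-\psi(\xi)},\qquad \mathsf A_k=\nabla_\xi^kE_\xi\big|_{\xi=0}.$$
These are the Appell polynomials of $\nu$, and $\nu(\mathsf A_k)=0$ for $k\ge1$. For a symmetric tensor $B$, we have $\partial_i\langle B,\mathsf A_k\rangle=k\langle B[e_i],\mathsf A_{k-1}\rangle$. Induction on $k$ therefore gives
$$\|\langle B,\mathsf A_k\rangle\|_{L^2(\nu)}\le k!\,\gamma^k|B|.\tag{7}$$
Thus $\mathsf M_{ij}=\nu(\mathsf A_i\otimes\mathsf A_j)/(i!j!)$ has norm at most $\gamma^{i+j}$ as an operator from $j$-tensors to $i$-tensors. Moreover,
$$\psi(\xi+\eta)-\psi(\xi)-\psi(\eta)=\log\nu(E_\xi E_\eta)=\log\Big(1+\sum_{i,j\ge1}\langle\xi^{\otimes i},\mathsf M_{ij}\eta^{\otimes j}\rangle\Big).$$
Compare the terms of each bidegree in $(\xi,\eta)$. Every flattening of $\nabla^k\psi(0)$ is a linear combination, with universal coefficients, of tensor products of the $\mathsf M_{ij}$ composed with symmetrizing projections. Hence
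$$\|\nabla^k\psi(0)\|_*\le C_k\gamma^k\qquad(k\ge2).\tag{8}$$

Now $\mu_{y+2\tau\xi}\propto e^{\xi\cdot x}\mu_y$. Taking $\nu=\mu_y$, we get $\nabla^k\phi^\tau=(2\tau)^{-k}\mu_y(\phi\mathsf A_k)$, and (7) gives the first bound.

Next take for $\nu$ the image of $\mu_y$ under $x\mapsto(S(x)/L,x)$, for which $\gamma^2=8\tau$ is valid. Since $S^\tau(y)=\mu_y(S)$, the tensor $\nabla^kS^\tau(y)$ is $L(2\tau)^{-k}$ times a block of $\nabla^{k+1}\psi(0)$. So (8) gives the second bound. ∎

Define $\ell(t)^2=\min\{\tau(t),1/(4L)\}$ under Assumption 2(a), and $\ell=1$ under Assumption 2(b). In the first case we apply Lemma 1 to the marginal at heat time $\tau(t)-\ell^2$. In both cases $a\le C\ell$, so for $t>0$,
$$\|\nabla^kS_t\|_*\le C\ell^{1-k}\quad(1\le k\le2K+1),\qquad a(t)\,|H_t(y)-H_t(y')|\le C|y-y'|.\tag{9}$$
The last estimate is in the Frobenius norm, yet contains no factor of $d$.

For a regular density $p$ with score $S$ and a $C^1$ vector field $u$, define
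$$\delta u=\nabla\cdot u+S\cdot u,\qquad[u]=\sqrt L\,|u|+|Ju|.$$

**Lemma 2.** Let expectations be taken under a regular density $p$.

(i) If $\|Ju\|_{\rm op}\le\frac12$, then $\mathrm{id}+u$ is a diffeomorphism. The ratio $R_u(y)=p(y+u(y))\det(I+Ju(y))/p(y)$ satisfies
$$\mathbb E[F(y+u)R_u]=\mathbb EF\quad(F\ge0),\qquad\log R_u\ge\delta u-[u]^2.$$

(ii) For every $C^1$ field, $\|\delta u\|_2\le\sqrt2\,\|[u]\|_2$. Also $\|S\|_m\le C\sqrt{d+m}$ for $m\ge1$.

*Proof.* The contraction principle gives the diffeomorphism, and the identity is a change of variables. Taylor's formula gives $\log p(y+u)-\log p(y)\ge S\cdot u-\frac L2|u|^2$. Since $|\mathrm{tr}A^k|\le|A|^2\|A\|_{\rm op}^{k-2}$ for $k\ge2$, the logarithmic series gives $\log\det(I+Ju)\ge\nabla\cdot u-|Ju|^2$. This proves (i), and hence
$$\mathbb E\exp(\lambda\,\delta u-\lambda^2[u]^2)\le1\qquad\text{if }|\lambda|\sup\|Ju\|_{\rm op}\le\tfrac12.\tag{10}$$

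For compactly supported $u$, add (10) for $\pm\lambda$ and expand to second order in $\lambda$. This gives the first bound in (ii). Cutoffs and Fatou's lemma extend it to all $u$.

For a constant field $v$, (10) gives $\mathbb Ee^{v\cdot S}\le e^{L|v|^2}$. Averaging over $v\sim\mathcal N(0,I/(4L))$ yields $\mathbb Ee^{|S|^2/(8L)}\le2^{d/2}$, which implies the moment bound. ∎

### B. Derivatives along the exact flow

Let $D=\partial_\tau-S\cdot\nabla$ be the derivative along (3) in heat time. A direct expansion of $D^jS$ contains Laplacians and factors of $S$, each of which may cost $\sqrt d$. Collecting them into weighted divergences leaves only one such factor.

**Lemma 3.** Under $p_t$, for $t>0$ and $0\le j\le K$,
$$\|[D^jS]\|_2\le C\sqrt d\,\ell^{-2j}.$$
In addition, $[DS]\le C\ell^{-2}(\sqrt d+|S|)$ pointwise.

*Proof.* The case $j=0$ follows from Lemma 2. Let $U=\log p_t$, so that $\partial_\tau U=\Delta U+|\nabla U|^2$. For a nonempty list $I$ of indices,
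$$D\partial_IU=\delta\nabla\partial_IU+\sum_{\emptyset\ne I'\subsetneq I}\nabla\partial_{I'}U\cdot\nabla\partial_{I\setminus I'}U.\tag{11}$$
In particular, $DS=\delta H=\Delta S+HS$, with Jacobian $\Delta H+H^2+\nabla^2S[S]$. A Laplacian is a contraction with the identity matrix, whose Frobenius norm is $\sqrt d$. So (9) gives the pointwise bound.

*Step 1: networks.* Take an ordered list of vertices. Each carries a tensor $\nabla^mU$ with $m\ge2$, whose indices we call legs. Mark each leg as incoming or outgoing, with at least one of each kind at every vertex. Leave exactly one incoming leg free, and contract the other incoming legs with distinct outgoing legs of earlier vertices.

We call the resulting tensor $G$ a *network*. Let $k$ be its number of free outgoing legs, and let $\omega(G)$ be the sum of $m-2$ over its vertices.

Reading the vertices in order expresses $G:\mathbb R^d\to(\mathbb R^d)^{\otimes k}$ as a composition of maps of the form (flattening of a vertex) $\otimes$ identity. The domain has dimension $d$, so (9) gives
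$$|G|\le\sqrt d\prod\|\nabla^mU\|_*\le C\sqrt d\,\ell^{-\omega(G)}\qquad\text{if }\omega(G)\le2K.\tag{12}$$
Here $C$ depends on the number of vertices, which is at most $K$ below.

*Step 2: normal form.* Write $\delta^kG=p_t^{-1}\partial_{i_1}\cdots\partial_{i_k}(p_tG_{i_1\dots i_k})$, summed over the free outgoing legs. We claim that, for $j\ge1$, $D^jS$ is a linear combination of fields $\delta^kG$ with
$$k+\omega(G)\le2j-1,$$
where the coefficients and the number of terms depend only on $j$. This holds for $DS=\delta H$.

For the induction, note that $p_tDF=\partial_\tau(p_tF)-\nabla\cdot(p_tFS)$. Integrate against a test function $\varphi$ and apply the Leibniz rule to $\nabla^k(S\cdot\nabla\varphi)$. This gives
$$D\delta^kG=\delta^kDG+\sum_{\emptyset\ne I\subseteq\{1,\dots,k\}}(-1)^{|I|-1}\delta^{k-|I|+1}G_I.$$
Here $G_I$ has a new last vertex $\nabla^{|I|+1}U$, which receives the legs in $I$ and emits one free leg. It is a network with the same value of $k+\omega$.

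In $DG$, the derivative acts on one vertex $v$ at a time, and (11) produces two kinds of terms.

- A quadratic term splits $v$ into two vertices joined by an edge, each keeping some old legs. We can order the two so that the first keeps an incoming leg and the second keeps an outgoing leg. Placing them consecutively at the position of $v$ gives a network with the same $k$ and $\omega$.
- For the term $\delta\nabla v$, use the product rule $\varphi\,\delta u=\delta(\varphi u)-\nabla\varphi\cdot u$. It gives $\delta G^v-\sum_{v'\ne v}G^{vv'}$. The network $G^v$ has a new free outgoing leg at $v$. The network $G^{vv'}$ has a new edge between the distinct vertices $v,v'$, directed according to their order. In both, $k+\omega$ increases by two.

This proves the claim.

*Step 3: norms.* Let $\|F\|_{(i)}=\sum_{m\le i}\ell^m\|\nabla^mF\|_2$. The difference $\nabla^m\delta F-\delta\nabla^mF$ is a sum of contractions over one index of $\nabla^lS$ with $\nabla^{m-l}F$, where $1\le l\le m$. By (9) and Lemma 2(ii), applied componentwise,
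$$\|\delta F\|_{(i)}\le C\ell^{-1}\|F\|_{(i+1)}\qquad(i\le2K).$$
Differentiating a network adds a free outgoing leg and raises $\omega$ by one. Hence (12) gives
$$\|\delta^kG\|_{(1)}\le C\ell^{-k}\|G\|_{(k+1)}\le C\sqrt d\,\ell^{-k-\omega(G)}\le C\sqrt d\,\ell^{1-2j}.$$
Since $\ell\le1$, the lemma follows. ∎

### C. Local truncation error

Fix a step and let $z\sim p_{t_n}$. Let $Y_t(z)$ solve (3) with $Y_{t_n}=z$, so that $Y_t\sim p_t$. By (9) and the variational equation, every flow map $Z$ between two times of the step satisfies
$$\|JZ-I\|_{\rm op}\le Ch,\qquad|JZ(y)-JZ(y')|\le C|y-y'|.\tag{13}$$

Below, $(k,\zeta)$ ranges over the finitely many pairs used by the sampler. Put $V(t)=a(t)S_t\circ Y_t$. For (6), the stage error $w_{k,\zeta}=P_k(\zeta)-Y_{t(\zeta)}$ is the sum of
$$\begin{aligned}
Q_{k,\zeta}&=h\sum_jb_{kj}(\zeta)V(t_{kj})-\int_{t(\zeta)}^{t_n}V(t)\,\mathrm dt,\\
v_{k,\zeta}&=h\sum_jb_{kj}(\zeta)a(t_{kj})\big(S_{t_{kj}}(P_{k-1}(j/k))-S_{t_{kj}}(Y_{t_{kj}})\big),\\
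u_{k,\zeta}&=h\sum_jb_{kj}(\zeta)a(t_{kj})\,r_{t_{kj}}(P_{k-1}(j/k)).
\end{aligned}$$
In particular, $v_{1,\zeta}=0$. The same decomposition holds for the Strang sampler, except that
$$v_{1,1/2}=\tfrac h2a(t_n)\big(\rho^{-1}S_{t_n}(\rho z)-S_{t_n}(z)\big),\qquad u_{1,1/2}=\tfrac h2a(t_n)\rho^{-1}r_{t_n}(\rho z).\tag{14}$$

Summing over the pairs $(t,P)$ at which the step evaluates $\hat S_t(P)$, define
$$\mathcal R=\sum|r_t(Y_t)|,\qquad\mathcal J=\sum\|(Jr_t)(P)\|_{\rm op}\le C.$$
Also define
$$\Xi=\sqrt d+\frac1h\int_{t_{n-1}}^{t_n}|S_t(Y_t)|\,\mathrm dt,$$
and add $|z|+|S_{t_n}(z)|$ to $\Xi$ for the Strang sampler. Lemma 2(ii) with $m=2$ and $m=(K+1)\log T$, together with Assumption 3 for the term $|z|$, gives
$$\|\Xi\|_2\le C\sqrt d,\qquad\mathbb P\big(\Xi>C\sqrt{d\log T}\big)\le Ch^{K+1}.\tag{15}$$

**Lemma 4.** The Jacobians of $Q_{k,\zeta}$, $v_{k,\zeta}$ and $u_{k,\zeta}$ have operator norm at most $Ch$, and
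$$\|[Q_{k,\zeta}]\|_2\le C\sqrt d\,h^{k+1},\qquad[Q_{k,\zeta}]\le Ch^2\Xi.\tag{16}$$
There are functions $A_k$ with $A_k\le C(h^2\Xi+h\mathcal R)$ and $\|A_k\|_2\le C(\sqrt d\,h^{k+1}+h\|\mathcal R\|_2)$ such that
$$|w_{k,\zeta}|\le A_k,\qquad|Jw_{k,\zeta}|\le A_k+Ch\sqrt d\,\mathcal J,\tag{17}$$
and, for $k\ge2$,
$$|v_{k,\zeta}|\le ChA_{k-1},\qquad|Jv_{k,\zeta}|\le ChA_{k-1}+Ch^2\sqrt d\,\mathcal J.\tag{18}$$

*Proof.* The first assertion follows by induction from the Lipschitz bounds on $S_t$ and $\hat S_t$.

By Faà di Bruno's formula, $V^{(k)}=-\partial_t^{k+1}Y_t$ is a linear combination of terms
$$\tau^{(i_1)}\cdots\tau^{(i_m)}\,(D^{m-1}S)\circ Y_t,\qquad i_1+\dots+i_m=k+1.$$
For $k\le K$, Assumption 2 bounds the scalar factor by $C\ell^{2m-2}$. Lemma 3 then gives $\|[V^{(k)}]\|_2\le C\sqrt d$ and $[V']\le C(\sqrt d+|S_t(Y_t)|)$ for all $t>0$.

The quadrature in $Q_{k,\zeta}$ is exact for polynomials of degree less than $k$. Taylor's formula at $t_n$ therefore gives
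$$[Q_{k,\zeta}]\le Ch^i\int_{t_{n-1}}^{t_n}[V^{(i)}]\,\mathrm dt\qquad(1\le i\le k).$$
If $t(\zeta)=0$, we obtain this by letting $\zeta\uparrow1$. The cases $i=k$ and $i=1$ prove (16).

If $P=Y_t+w$ is a stage value, then by (9),
$$a|S_t(P)-S_t(Y_t)|\le C|w|,\qquad a|J(S_t\circ P-S_t\circ Y_t)|\le C(|w|+|Jw|).$$
We also have
$$|r_t(P)|\le|r_t(Y_t)|+C|w|,\qquad|J(r_t\circ P)|\le C\sqrt d\,\|(Jr_t)(P)\|_{\rm op}.$$
Hence (17) and (18) follow by induction, with $A_0=0$ and $A_k=C(\max_\zeta[Q_{k,\zeta}]+hA_{k-1}+h\mathcal R)$.

For the Strang sampler, (9) and (14) give $[v_{1,1/2}]\le Ch^2\Xi$, $|u_{1,1/2}|\le C(h\mathcal R+h^2\Xi)$ and $|Ju_{1,1/2}|\le Ch\sqrt d\,\mathcal J$. We start the induction from $A_1=C(h^2\Xi+h\mathcal R)$ instead. ∎

## V. Total Variation Error of the Sampler

We now convert the local estimates into a bound on the law of the output.

### A. Error metrics and step sizes

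As in [15], let
$$\varepsilon_{\rm score}^2=\sup_t\mathbb E_{q(\cdot,t)}|s_\theta-s|^2,\qquad\varepsilon_{\rm Jac}=\sup_t\mathbb E_{q(\cdot,t)}\|Js_\theta-Js\|_{\rm op}.$$
With the convention $0\log\infty=0$, put
$$\mathcal E=\min\Big\{\varepsilon_{\rm score}+\sqrt d\,\varepsilon_{\rm Jac}\log\big(e+\varepsilon_{\rm Jac}^{-1}\big),\ \ \sqrt d\,\varepsilon_{\rm score}+d\,\varepsilon_{\rm Jac}\Big\}.$$
Note that $\mathcal E\ge\varepsilon_{\rm score}+\sqrt d\,\varepsilon_{\rm Jac}$ and $\|\mathcal R\|_2\le C\varepsilon_{\rm score}$.

Let $\tilde q_0$ be the law of the output. Let $\varepsilon_{\rm init}$ be the TV distance between the law of $\tilde x_T$ and $q(\cdot,1)$, which is taken to be zero in [15]. The step size condition is $T\ge2$ and
$$T^2\ge C_0\,d\log T\ \ \text{(Strang sampler)},\qquad T^2\ge C_0\sqrt d\log T\ \ \text{(sweep sampler)}.\tag{19}$$

### B. Perturbations of the identity

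The effect of a displacement $u$ on a density is measured by the pointwise seminorm $N[u]=|\delta u|+[u]$.

**Lemma 5.** Let $p$ be regular and $\|Ju\|_{\rm op}\le\frac12$.

(i) $\mathrm{TV}((\mathrm{id}+u)_\#p,p)\le\mathbb E\min\{1,N[u]\}$.

(ii) For $F\ge0$, $\mathbb E[F(y+u)\mathbf 1\{\delta u-[u]^2\ge-\gamma\}]\le e^\gamma\,\mathbb EF$. The event with $\gamma=1$ contains $\{N[u]\le1\}$.

(iii) If $\lambda>0$ and $\lambda\sup\|Ju\|_{\rm op}\le\frac12$, then $\mathbb P(|\delta u|>\gamma,\ [u]\le\eta)\le2e^{-\lambda\gamma+\lambda^2\eta^2}$.

*Proof.* Pulling both laws back by $\mathrm{id}+u$ shows that the distance in (i) equals $\mathbb E(1-R_u)_+$. On $\{N[u]\le1\}$, Lemma 2 gives $1-R_u\le-\log R_u\le N[u]$. This proves (i). Part (ii) follows from Lemma 2(i), and (iii) follows from (10) and Markov's inequality. ∎

### C. Structure and bounds of the source term

Estimating $\nabla\cdot u$ and $S\cdot u$ separately, as in [15], loses a factor $\sqrt d$. Lemma 2(ii) avoids this loss, but it needs a second moment of $Ju$, while $\varepsilon_{\rm Jac}$ is only a first moment. The next lemma covers that case.

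**Lemma 6.** Let $p$ be regular, and let $u$ be a $C^1$ field with $|Ju|\le A+B$, where $A,B\ge0$. For every $\Lambda\ge1$,
$$\mathbb EN[u]\le C\big(\|u\|_2+\|A\|_2+\Lambda\,\mathbb EB+e^{-\Lambda}\|B\|_2\big).$$

*Proof.* We may assume that the right side is finite. By duality, it suffices to bound $\mathbb E[u\cdot\nabla\phi]$ for $\phi\in C_c^\infty$ with $|\phi|\le1$. Use the notation of Lemma 1 and put
$$\tau_1=\frac1{4L},\qquad H^\tau=JS^\tau,\qquad\Theta=\nabla^2\phi^\tau,\qquad\mathcal A=\Delta+2S^\tau\cdot\nabla-\partial_\tau.$$
The function $\phi^\tau$ is the ratio of the heat flows of $\phi p$ and $p$, so $\mathcal A\phi^\tau=0$. Differentiating gives
$$\mathcal A\nabla\phi^\tau=-2H^\tau\nabla\phi^\tau,\qquad\mathcal A\Theta=-2\big(H^\tau\Theta+\Theta H^\tau+\nabla^2S^\tau[\nabla\phi^\tau]\big).$$
By Lemma 1,
$$|\nabla\phi^\tau|+|\mathcal A\nabla\phi^\tau|\le C\tau^{-1/2},\qquad|\Theta|+|\mathcal A\Theta|\le C\tau^{-1}.\tag{20}$$

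*Step 1: a representation.* Let $\Phi(\tau)=\mathbb E[u(X)\cdot\nabla\phi^\tau(X^\tau)]$. We have
$$\nabla\phi^\tau(y)=\mu_y(\nabla\phi)+\mathrm{Cov}_{\mu_y}(\phi,S).$$
The variance bound in Lemma 1 thus shows that $\Phi(\tau)\to\mathbb E[u\cdot\nabla\phi]$ as $\tau\downarrow0$. Also $|\Phi(\tau_1)|\le C\|u\|_2$.

Itô's formula gives
$$\Phi'=2\,\mathbb E\big[u(X)\cdot(\nabla\cdot\Theta+\Theta S^\tau+H^\tau\nabla\phi^\tau)(X^\tau)\big].$$
Integrate the first term by parts in $X$, with $W_\tau$ fixed. This is legitimate because $u,Ju,S\in L^2$ and $\Theta,\nabla\Theta$ are bounded. We obtain
$$\Phi'=-2\,\mathbb E\langle Ju(X),\Theta\rangle+2\,\mathbb E\big[u(X)\cdot\Theta\,(S^\tau(X^\tau)-S(X))\big]+2\,\mathbb E[u(X)\cdot H^\tau\nabla\phi^\tau].$$
Given $X^\tau$, the variance bound yields $\mu_y(|\Theta(S-S^\tau(y))|^2)\le4\tau L^2|\Theta|^2\le C/\tau$. So the last two terms are at most $C\tau^{-1/2}\|u\|_2$, which is integrable in $\tau$. Therefore
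$$|\Phi(\epsilon)|\le C\|u\|_2+2\,\mathbb E\big[|Ju(X)|\,|\mathcal M_\epsilon|\big],\qquad\mathcal M_\epsilon=\int_\epsilon^{\tau_1}\Theta(X^\tau)\,\mathrm d\tau.\tag{21}$$

*Step 2: an exponential tail for $\mathcal M_\epsilon$.* Run $\tau$ down from $\tau_1$ to $\epsilon$. The reversed process is a diffusion with drift $2S^\tau$ and noise $\sqrt2\,\mathrm d\bar W$ [22], so its space-time generator is $\mathcal A$. Let $\mathcal Z$ be the continuous matrix-valued martingale that starts at zero and has increments $\sqrt2\,\tau\nabla\Theta\cdot\mathrm d\bar W$. Since $\mathcal A(\tau\Theta)=-\Theta+\tau\mathcal A\Theta$, Itô's formula and (20) give
$$|\mathcal M_\epsilon|\le|\mathcal Z_{\rm end}|+C.$$

The function $\Gamma=\tau^2|\Theta|^2+\tau|\nabla\phi^\tau|^2+\frac12(\phi^\tau)^2$ takes values in $[0,6]$. Apply the identity $\mathcal A|F|^2=2|\nabla F|^2+2\langle F,\mathcal AF\rangle$ to each summand. The terms $2\tau|\Theta|^2$ and $|\nabla\phi^\tau|^2$ cancel against the derivatives of the weights, and (20) leaves
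$$\mathcal A\Gamma\ge2\tau^2|\nabla\Theta|^2-C.$$
The first term on the right is the rate of quadratic variation of $\mathcal Z$. Hence $\mathbb E[|\mathcal Z_{\rm end}-\mathcal Z_\varrho|^2\mid\mathcal F_\varrho]\le C_1$ for every stopping time $\varrho$.

By Doob's inequality, after any stopping time $\mathcal Z$ moves a further distance $\sqrt{2C_1}$ with conditional probability at most $\frac12$. Iterating, we get $\mathbb P(|\mathcal M_\epsilon|>Cj)\le2^{-j}$ for all integers $j\ge1$, uniformly in $\epsilon$ and $d$.

Thus $\|\mathcal M_\epsilon\|_2\le C$, and $\|\mathcal M_\epsilon\mathbf 1\{|\mathcal M_\epsilon|>C'\Lambda\}\|_2\le Ce^{-\Lambda}$ for a suitable $C'$. Insert $|Ju|\le A+B$ in (21), apply the Cauchy–Schwarz inequality, and let $\epsilon\downarrow0$. ∎

We return to a fixed step. For a field $w(z)$ and a time $t$ in the step, define
$$N_t[w]=N[w\circ Y_t^{-1}]\circ Y_t,$$
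where $N$ is formed with the density $p_t$. By (13), this change of variables alters Jacobian norms by at most a factor of two.

Suppose that $\|Jw\|_{\rm op}\le Ch$. Lemma 5(iii), with $\gamma=\frac14$, $\lambda=4(K+2)\log T$ and $\eta=\sqrt{\log T}/\lambda$, gives
$$\mathbb P\big(N_t[w]>\tfrac12\big)\le\mathbb P\big([w]>c/\sqrt{\log T}\big)+2h^{K+1}.\tag{22}$$

The next lemma bounds the contribution of a score evaluated near the exact trajectory.

**Lemma 7.** Let $t,t'$ lie in the step. Let $P=Y_t+w$ with $\|Jw\|_{\rm op}\le Ch$, and let $\mathcal G=\{N_t[w]\le1\}$. Then
$$\mathbb E\big[N_{t'}[r_t\circ P]\,\mathbf 1_{\mathcal G}\big]\le C\mathcal E,\qquad\mathbb E\big[\|(Jr_t)(P)\|_{\rm op}\mathbf 1_{\mathcal G}\big]\le C\varepsilon_{\rm Jac}.$$

*Proof.* Use $y=Y_t(z)\sim p_t$ as the variable, and write $P=y+\tilde w(y)$, $r=r_t$ and $Z=Y_{t'}\circ Y_t^{-1}$. The second bound is Lemma 5(ii).

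In this variable, the weighted divergence at time $t'$ is $\delta'F=\mathrm{tr}(JF\,JZ^{-1})+S_{t'}(Z)\cdot F$. Hence
$$\begin{aligned}\delta'(r\circ P)(y)-(\delta'r)(P)={}&\mathrm{tr}\Big((Jr)(P)\big((I+J\tilde w)JZ(y)^{-1}-JZ(P)^{-1}\big)\Big)\\&+\big(S_{t'}(Z(y))-S_{t'}(Z(P))\big)\cdot r(P).\end{aligned}$$
By (13), the right side is at most $C[\tilde w]\,[r](P)$ in absolute value. On $\mathcal G$ we have $[\tilde w]\le1$, and so
$$N_{t'}[r\circ P]\le C\big(|\delta'r|+[r]\big)(P).$$
Lemma 5(ii) now bounds the first expectation by $C\,\mathbb E_{p_t}(|\delta'r|+[r])$.

Apply Lemma 6 to $r\circ Z^{-1}$ under $p_{t'}$, with $A=0$, $B=2\sqrt d\,\|Jr\|_{\rm op}\circ Z^{-1}\le C\sqrt d$ and $\Lambda=\log(e+\varepsilon_{\rm Jac}^{-1})$. This gives the first entry in the definition of $\mathcal E$. The second entry follows from $|\delta'r|\le2d\|Jr\|_{\rm op}+|S_{t'}(Z)||r|$ and Lemma 2(ii). ∎

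It remains to show that the stages rarely leave these good events. Set $\beta_0=0$ and
$$\beta_k=\sum_\zeta\mathbb P\big(N_{t(\zeta)}[w_{k,\zeta}]>1\big)\qquad(1\le k<K).$$
For every stage except the first stage of the Strang sampler, Lemma 7 gives
$$\mathbb E\min\{1,N_{t(\zeta)}[u_{k,\zeta}]\}\le Ch\mathcal E+\beta_{k-1}.\tag{23}$$

**Lemma 8.** If (19) holds and $\varepsilon_{\rm score}\le1$, then
$$\max_{k<K}\beta_k\le C(h^{K+1}+h\mathcal E),\qquad\mathbb E\mathcal J\le C\big(\sqrt T\,\varepsilon_{\rm Jac}+h^{K+1}+h\mathcal E\big).$$

*Proof.* For the sweep sampler, Lemma 4 and $\mathcal J\le C$ give $[Q_{k,\zeta}+v_{k,\zeta}]\le Ch^2(\Xi+\mathcal R)$. By (15) and (19), the term $Ch^2\Xi$ is below half the threshold in (22), except with probability $Ch^{K+1}$. Markov's inequality for $\mathcal R$ then yields
$$\mathbb P\big(N_{t(\zeta)}[Q_{k,\zeta}+v_{k,\zeta}]>\tfrac12\big)\le C\big(h^{K+1}+h^2\sqrt{\log T}\,\varepsilon_{\rm score}\big).$$
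With (23), this gives $\beta_k\le C(h^{K+1}+h\mathcal E+\beta_{k-1})$, and the first bound follows by induction. Lemma 7 gives $\mathbb E\mathcal J\le C(\varepsilon_{\rm Jac}+\sum_k\beta_k)$, which proves the second.

For the Strang sampler, (17) gives $[w_{1,1/2}]\le C(h\sqrt d+h^2\Xi+h\mathcal R)$. By (15) and (19), the first two terms are below half the threshold in (22), except with probability $Ch^3$. Chebyshev's inequality yields
$$\beta_1\le C\big(h^3+h^2\log T\,\varepsilon_{\rm score}^2\big)\le C(h^3+h\mathcal E).$$
The midpoint evaluation contributes at most $C(\varepsilon_{\rm Jac}+\beta_1)$ to $\mathbb E\mathcal J$, by Lemma 7.

The other evaluation is at $z+u^*(z)$, where $u^*(z)=(\rho-1)z$. By Assumption 3 and (19), $[u^*]\le1$ except with probability $h^4$. Lemma 5(iii) with $\lambda=6$ shows that also $|\delta u^*|\le\frac12\log T$, except with probability $Ch^3$. Lemma 5(ii) now gives
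$$\mathbb E\|(Jr_{t_n})(\rho z)\|_{\rm op}\le C\big(\sqrt T\,\varepsilon_{\rm Jac}+h^3\big).\qquad∎$$

### D. Main TV error bounds

We can now bound the error of each step and sum over the steps.

**Theorem 1.** Consider either the Strang sampler (4), with $K=2$, under Assumptions 1–3, or the sweep sampler (6) of order $K\ge2$ under Assumptions 1 and 2. There are constants $C,C_0$, independent of $d$ and $T$, such that (19) implies
$$\mathrm{TV}\big(\tilde q_0,q(\cdot,0)\big)\le\varepsilon_{\rm init}+C\Big(\frac{\sqrt d}{T^K}+\mathcal E\Big).$$
In particular, (2) holds when $\varepsilon_{\rm init}=0$.

*Proof.* We may assume $\varepsilon_{\rm score}\le1$, since otherwise the bound is trivial. We have $\Psi_n=Y_{t_{n-1}}+w_{K,1}$, so Lemma 5(i) gives
$$\mathrm{TV}\big((\Psi_n)_\#p_{t_n},p_{t_{n-1}}\big)\le\mathbb EN_{t_{n-1}}[Q_{K,1}+v_{K,1}]+\mathbb E\min\{1,N_{t_{n-1}}[u_{K,1}]\}.\tag{24}$$
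Apply Lemma 6 to the first term, using (16) and (18), with $B=Ch^2\sqrt d\,\mathcal J$ and $\Lambda=K\log T$. This gives
$$\mathbb EN_{t_{n-1}}[Q_{K,1}+v_{K,1}]\le C\big(\sqrt d\,h^{K+1}+h^2\varepsilon_{\rm score}+h^2\sqrt d\log T\;\mathbb E\mathcal J\big).\tag{25}$$
Condition (19) implies $h^2\sqrt d\log T\le1$, and we always have $h\sqrt T\log T\le1$. By Lemma 8, the last term of (25) is therefore at most $C(h^{K+1}+h\mathcal E)$. By (23) and Lemma 8, so is the last term of (24). Thus
$$\mathrm{TV}\big((\Psi_n)_\#p_{t_n},p_{t_{n-1}}\big)\le C\big(\sqrt d\,h^{K+1}+h\mathcal E\big).\tag{26}$$
Only the score errors at the evaluation times of this step enter (26).

Applying the same map to two laws cannot increase their TV distance. The global error is therefore at most $\varepsilon_{\rm init}$ plus the sum of (26) over $n=1,\dots,T$. ∎

By the definition of $\mathcal E$, the model error in Theorem 1 is never of larger order than that in (1). Moreover, (1) is informative only when $T^2\gtrsim d\sqrt{\log T}$, which is the first condition in (19) up to a factor $\sqrt{\log T}$. For exact scores, the condition on $T$ disappears.

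**Corollary 1.** For either sampler, under the assumptions of Theorem 1, suppose that $s_\theta=s$. Then for every $T\ge2$,
$$\mathrm{TV}\big(\tilde q_0,q(\cdot,0)\big)\le\varepsilon_{\rm init}+C\frac{\sqrt d}{T^K}.$$

*Proof.* Now $u_{K,1}$, $\mathcal R$ and $\mathcal J$ vanish. Estimates (24) and (25) require only that $T$ exceed a constant, and they give the claim. Smaller values of $T$ are covered by enlarging $C$. ∎

For the sweep sampler, discretization error $\varepsilon$ thus costs
$$O\big(d^{1/4}\sqrt{\log(2d)}+d^{1/(2K)}\varepsilon^{-1/K}\big)$$
score evaluations. The first term is absent for exact scores.

A Gaussian start adds only logarithmic factors. For an Ornstein–Uhlenbeck process with uniformly Lipschitz scores and $\mathbb E|x_0|^2=O(d)$, the marginal at time $O(\log(d/\varepsilon))$ is $\varepsilon$-close to $\mathcal N(0,I)$. Theorem 1 can be applied on each unit time interval, with the time change described after Assumption 2, and the errors add.

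## VI. Examples and Lower Bounds

In this section, we test the second-order bounds on examples that can be computed by hand.

### A. Setup

Take $f=-1$, $g^2=2$ and $q(\cdot,0)=\mathcal N(0,I)$, and start from $\tilde x_T\sim\mathcal N(0,I)$. Then $s(x,t)=-x$ and $\varepsilon_{\rm init}=0$. Assumptions 2(b) and 3 hold with absolute constants.

Write $s_\theta=s+\mathsf r$. We prescribe $\mathsf r$ at the evaluation times and extend it by smooth bumps in $t$ with disjoint supports and values in $[0,1]$. Scheme (4) becomes
$$\tilde x_{n-1}=\mu\tilde x_n-\tfrac{h^2}2e^{h/2}\,\mathsf r(\tilde x_n^*,t_n)+he^{h/2}\,\mathsf r(m_n,t_{n-1/2}),\tag{27}$$
where
$$\tilde x_n^*=e^{h/2}\tilde x_n,\quad m_n=(1-\tfrac h2)\tilde x_n^*+\tfrac h2\mathsf r(\tilde x_n^*,t_n),\quad\mu=e^h\big(1-h+\tfrac{h^2}2\big)=1+\tfrac{h^3}6+O(h^4).$$
If $\mathsf r(\cdot,t_n)=0$ for all $n$, the sweep sampler of order two has the same iterates.

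We use Kontorovich's inequality [23]: for an absolute $c>0$ and all probability measures $\nu,\nu'$,
$$\mathrm{TV}(\nu^{\otimes d},\nu'^{\otimes d})\ge c\min\{1,\sqrt d\;\mathrm{TV}(\nu,\nu')\}.\tag{28}$$

### B. Results

**Theorem 2.** There are absolute constants $c,C,T_0,L_1$ such that the following hold in this setting for all $d\ge1$, $T\ge T_0$ and $0<\varepsilon\le c$. In each case $s_\theta$ is smooth and $\|Js_\theta\|_{\rm op}\le L_1$.

(i) If $s_\theta=s$, then $\mathrm{TV}\ge c\min\{1,\sqrt d/T^2\}$.

(ii) Some $s_\theta$ has $\varepsilon_{\rm score}\le\varepsilon$, $\varepsilon_{\rm Jac}=0$ and $\mathrm{TV}\ge c\varepsilon$.

(iii) Some $s_\theta$ has $\varepsilon_{\rm Jac}\le\varepsilon$, arbitrarily small $\varepsilon_{\rm score}$, and $\mathrm{TV}\ge c\min\{1,\sqrt d\,\varepsilon\}$.

(iv) Some $s_\theta$ has $\varepsilon_{\rm score}+\varepsilon_{\rm Jac}\le Ce^{-cd/T^2}$ and $\mathrm{TV}\ge1-Ce^{-cd/T^2}$.

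Here $\mathrm{TV}$ is the error of the Strang sampler. Parts (i)–(iii) also hold for the sweep sampler of order two.

*Proof.* (i) The output is $\mathcal N(0,\mu^{2T}I)$ with $\mu^T=1+h^2/6+O(h^3)$. Testing with $[-1,1]$ shows that each coordinate has TV error at least $ch^2$. Apply (28).

(ii) Take $\mathsf r=\varepsilon e_1$ at the midpoint times and $\mathsf r=0$ at the grid times. The first output coordinate is Gaussian with mean at least $\varepsilon$ and variance at most $2$. Test with $\{x_1>0\}$.

For the remaining parts, consider the recursion
$$\vartheta_{n-1}=\vartheta_n+\gamma h\sin\vartheta_n,\qquad\vartheta_T\sim\mathcal N(0,k^2).\tag{29}$$
It satisfies $|\vartheta_n-\vartheta_T|\le|\gamma|$ and $|\vartheta_0-\vartheta_T-\gamma\sin\vartheta_T|\le\gamma^2$. For $|\gamma|\le1$, Taylor's formula gives
$$\mathbb E\cos\vartheta_0=-\gamma/2+O(\gamma^2+e^{-k^2/2}).$$
For a standard normal $\xi$, we have $0\le\mathbb E\cos(k\mu^{-T}\xi)\le e^{-k^2/4}$. So if $|\gamma|$ is small and $e^{-k^2/4}\le\gamma^2$, then
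$$|\mathbb E\cos\vartheta_0-\mathbb E\cos(k\mu^{-T}\xi)|\ge|\gamma|/4.\tag{30}$$

(iii) Let $\mathsf r=0$ at the grid times, and set
$$\mathsf r_i(x,t_{n-1/2})=\frac{\varepsilon\lambda_n}k\sin\frac{kx_i}{\lambda_n},\qquad\lambda_n=\mu^{T-n}e^{h/2}(1-\tfrac h2).$$
Then $\varepsilon_{\rm Jac}\le\varepsilon$, and $\varepsilon_{\rm score}\to0$ as $k\to\infty$. By (27), the coordinates evolve independently, and $\vartheta_n=k\mu^{n-T}(\tilde x_n)_i$ follows (29) with $\gamma=\varepsilon e^h(1-h/2)/\mu\asymp\varepsilon$. Take $k$ large and apply (30) and (28).

(iv) Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $0$ for $|x|\le(1+h/8)\sqrt d$ and to $1$ for $|x|\ge(1+h/4)\sqrt d$, with $|\nabla\chi|\le C/(h\sqrt d)$. Let $\mathsf r=0$ at the midpoint times, and set
$$\mathsf r_i(x,t_n)=\chi(x)\,h\lambda_n\sin\frac{x_i}{h\lambda_n},\qquad\lambda_n=\mu^{T-n}e^{h/2}.$$
Then $|\mathsf r|\le Ch\sqrt d$ and $\|J\mathsf r\|_{\rm op}\le C$. The support of $\chi$ has Gaussian measure at most $2e^{-ch^2d}$. This gives the bound on the score errors, after decreasing $c$.

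First run (27) with $\chi$ replaced by $1$. The coordinates are then independent, and $\vartheta_n=T\mu^{n-T}(\tilde x_n)_i$ follows (29) with $k=T$ and $\gamma=-he^h/(2\mu)$. Here $h/2\le|\gamma|\le h$. By (30) and Hoeffding's inequality, the statistic $d^{-1}\sum_i\cos(T\mu^{-T}x_i)$ distinguishes this output from $\mathcal N(0,I)$ with error probability at most $Ce^{-ch^2d}$.

In this run, $|\mu^{n-T}\tilde x_n-\tilde x_T|\le h^2\sqrt d$. On the event $|\tilde x_T|\ge(1-h/8)\sqrt d$, we therefore have
$$|\tilde x_n^*|\ge e^{h/2}(1-h/8-h^2)\sqrt d\ge(1+h/4)\sqrt d\qquad\text{for all }n.$$
So the run with the true cutoff $\chi$ coincides with it on this event, whose probability is at least $1-2e^{-ch^2d}$. ∎

The last example shows why a condition at time zero is needed.

**Theorem 3.** Let $d=1$, $f=-1$ and $g^2=2$. For every sufficiently large $T$, there is a smooth data density that satisfies Assumptions 1 and 3 with absolute constants, and for which both second-order samplers, with exact scores and $\varepsilon_{\rm init}=0$, have TV error at least $c/T$.

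*Proof.* Let $\varphi$ be the standard normal density and $k^2=\kappa T$, where $\kappa$ is a large constant. By Mehler's formula,
$$q(x,t)=\varphi(x)\Big(1+\frac1{2k^2}e^{-k^2(1-e^{-2t})/2}\sin(ke^{-t}x)\Big)$$
is the family of marginals of the forward process. Its score satisfies $|s+x|+|\partial_xs+1|\le Ce^{-k^2t/3}$ on $[0,1]$, and $q\le2\varphi$. This verifies the assumptions.

Regard $s$ as a learned score for the Gaussian data $\varphi$. At the evaluation times of step $n$, both of its errors are at most $Ce^{-\kappa(n-1/2)/3}\le1$. Also $\mathrm{TV}(q(\cdot,1),\varphi)\le he^{-\kappa/6}$. Summing (26) gives
$$\mathrm{TV}(\tilde q_0,\varphi)\le C(h^2+he^{-\kappa/6}),$$
with $C$ independent of $\kappa$. On the other hand,
$$\mathrm{TV}(q(\cdot,0),\varphi)=\frac{\mathbb E_\varphi|\sin kx|}{4k^2}\ge\frac h{10\kappa}.$$
Fix $\kappa$ large, take $T$ large, and apply the triangle inequality. ∎

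### C. Discussion

Parts (i)–(iii) of Theorem 2 match the three terms of (2) for $K=2$, except for the logarithm in the Jacobian term. Part (iv) shows that the Strang sampler can fail completely when $T$ is a small multiple of $\sqrt{d/\log d}$, even with score errors below any prescribed inverse power of $d$.

The cause is the first linear half step. It moves the sample radially by about $\sqrt d/T$, away from the thin shell on which the score was trained. The sweep sampler makes its first evaluation before that move, and Theorem 1 shows that it remains accurate on the same example.

## VII. Conclusion

For Lipschitz scores, and under a condition at time zero that cannot be omitted, the Strang splitting sampler has worst-case TV discretization error of exact order $\min\{1,\sqrt d/T^2\}$. With learned scores it needs about $\sqrt d$ steps. In that range, the coefficient of $\varepsilon_{\rm score}$ is dimension-free and that of $\varepsilon_{\rm Jac}$ is $\sqrt d$ up to a logarithm. Moving one score evaluation lowers the requirement to about $d^{1/4}$ steps and leads to deterministic samplers with error $O(\sqrt d/T^K)$ for every $K$.

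We have not determined whether the logarithm in the Jacobian term is necessary. We also have not optimized the dependence of the constants on $K$ and $L_1$, or proved lower bounds for $K>2$.
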